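# Sample Complexity of Koopman Residuals without Batched Data under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-step residual of a stochastic Koopman eigenpair is the sum of a spectral error and a conditional variance. The standard separation of the two uses a second successor of every state. The Bayesian transfer operators of Boshoff, Klus, and Peitz replace this successor by a fitted Gaussian state-space model. We bound the accuracy of any separation from single transitions, assuming isotropic Gaussian noise of known variance and an unrestricted flow map.

On the unit ball of the reproducing kernel Hilbert space of a normalized stationary kernel, an explicit estimator of the variance has error $\frac54N^{-1/4}$ from $N$ transitions, in every dimension. The exponent is optimal already for one Matérn dictionary element. For a given observable that is only bounded, $\exp(O(D^{1/3}))$ transitions suffice for any fixed accuracy in dimension $D$. Conversely, for all large $D$ we construct a set whose round-trip leakage cannot be estimated with worst-case error below $1/60$ from $\exp(D^{1/40})$ transitions.

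## 1 Introduction

A data-driven Koopman eigenpair is usually judged by its residual. For stochastic dynamics, a large observed residual has two possible causes. The eigenpair may be spurious, or the eigenfunction may fluctuate strongly around a correctly predicted mean. Telling these causes apart requires the conditional variance of an observable. The same variance, taken for an indicator function, measures how far a set is from being coherent.

Two independent successors of each state give direct access to this quantity. Measured data rarely contain them, so it matters how much can be recovered from one.

### 1.1 Residuals of Stochastic Koopman Operators

Colbrook, Li, Raut, and Townsend [1] decomposed the observed residual into a squared Koopman residual and an integrated variance. They estimate the two parts from batched data, and suggest binning the states when batches are unavailable. The variance term remains an obstacle in recent residual-based diagnostics [2, 3].

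Boshoff, Klus, and Peitz [4, Section 3.5] proposed a separation without batches. They assume additive Gaussian noise, fit the flow map by Gaussian process regression, and evaluate the variance under the fitted law. They note that the resulting interpretation depends on the state-space model. Their consistency theorem concerns the sum of the variance and the closure error, and leaves the attainable accuracy of the separation open.

### 1.2 Deconvolution and Population Recovery

We show below that the separation is a deconvolution problem. Linear functionals of a univariate mixing density were studied by Butucea and Comte [5] and by Pensky [6]. Once our reduction is made, the exponent $1/4$ for one fixed kernel observable in dimension one is what their theory gives, up to logarithms. We do not claim that exponent as new. Their results do not address uniformity over observables or dependence on the dimension.

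Data fission and the coupled bootstrap [7, 8] produce two independent copies of a Gaussian observation, at the cost of a higher noise level. Variance estimation in nonparametric regression [9, 10] treats the complementary case of an unknown noise level and a regular mean.

Our high-dimensional upper bound follows the scheme of linear-programming duality and complex analysis developed for population recovery [11, 12]. It has the same form as the sample complexity found there for noisy binary strings. Those works use the permutation symmetry of one particular functional, whereas our observable is arbitrary.

Our high-dimensional lower bound combines four classical tools: moment matching [13], wiretap codes and soft covering [14, 15], secret sharing with linear codes [16], and the exploration of critical random graphs [17].

### 1.3 Contributions of this work

We assume throughout that the noise is additive, isotropic, and Gaussian with known variance. Errors are measured in the worst case over flow maps, with no fixed bound on their range or derivatives. We obtain three results.

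1. The averaged conditional covariance operator of [4] can be estimated in Hilbert–Schmidt norm with error $\frac54N^{-1/4}$, for every normalized continuous stationary kernel and every dimension. No regression is needed. The bound is sharp over such kernels up to an absolute constant, and sharp up to logarithms for the Matérn kernel of [4].
2. For any given observable bounded by one, accuracy $\delta$ is attainable from $(3/\delta)^4\exp\big(82\,D^{1/3}\ln^{2/3}(3/\delta)\big)$ transitions.
3. Some stretched-exponential dependence on $D$ is necessary, even for the indicator of a known set. We prove a lower bound of $\exp(D^{1/40})$ for large $D$.

The exact power of $D$, between $1/40$ and $1/3$, is not determined here.

Section 2 sets up the estimation problem and Section 3 states the results. Appendix A proves the upper bound for bounded observables. Appendices B and C prove the lower bounds.

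## 2 Problem Formulation

We adopt the state-space model of [4] and take it to be exactly correct. The lower bounds therefore do not stem from a misspecified likelihood.

### 2.1 Sampling and the Flow Map

The data are $N$ independent copies $(x_j,y_j)$ of a pair
$$
X\sim\mathbb P_X,\qquad Y=F(X)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_Y^2I_D),
$$
where $\epsilon$ is independent of $X$ and $F:\mathbb R^D\to\mathbb R^D$ is an unknown Borel map. The variance $\sigma_Y^2>0$ is known, and we choose units in which $\sigma_Y=1$.

Let $\gamma$ be the standard Gaussian law, and let $P_t$ denote convolution with $\mathcal N(0,tI_D)$. The Koopman operator is then $\mathcal Ug=(P_1g)\circ F$. Observables are complex-valued Borel functions.

### 2.2 The Residual Split and its Minimax Risk

The integrated conditional variance of $g$ is
$$
V(g,F):=\mathbb E\big[\operatorname{Var}(g(Y)\mid X)\big]=\mathbb E\big[v_g(F(X))\big],\qquad v_g:=P_1|g|^2-|P_1g|^2 .
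$$
The decomposition of [1] reads
$$
\mathbb E\,|g(Y)-\lambda g(X)|^2=\|\mathcal Ug-\lambda g\|^2_{L^2(\mathbb P_X)}+V(g,F). \tag{2.1}
$$
For $|g|\le1$ and $|\lambda|\le1$, a sample mean estimates the left side with error at most $4N^{-1/2}$. Up to this error, estimating the unnormalized squared Koopman residual is equivalent to estimating $V(g,F)$. We therefore study
$$
r_N(g):=\inf_{\hat V}\ \sup_F\ \mathbb E\,\big|\hat V-V(g,F)\big| .
$$
The estimator may use the data, $g$, and $\mathbb P_X$. Our upper bounds use only $g$ and the successors.

For a set $\mathbb B$, let $Y\to X\to Y'$ be the backward–forward round trip. Then
$$
V(\mathbb 1_{\mathbb B},F)=\mathbb P[\,Y\in\mathbb B,\ Y'\notin\mathbb B\,].
$$
We call this probability the *leakage* of $\mathbb B$. It is small when $\mathbb B$ is the target side of a coherent pair.

**Remark 2.1.** Let $|g|\le1$. The risk of a $[0,1]$-valued estimator is continuous under convergence of $F$ in $\mathbb P_X$-probability. Hence $r_N(g)$ is unchanged if $F$ is required to be smooth and compactly supported.

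## 3 Residuals without Batched Data

We begin with the observables used in [4], which lie in a reproducing kernel Hilbert space (RKHS). We then remove the bound on the RKHS norm.

### 3.1 Kernel Observables

Let $\kappa$ be a real continuous stationary kernel with $\kappa(y,y)=1$, and let $\rho$ be its symmetric spectral probability measure. The complex RKHS $\mathbb H$ consists of the functions
$$
g(y)=\int e^{i\omega\cdot y}\,\tilde g(\omega)\,\rho(d\omega),\qquad \|g\|_{\mathbb H}=\|\tilde g\|_{L^2(\rho)} .
$$
Let $\mathcal V$ be the operator on $\mathbb H$ with quadratic form $g\mapsto V(g,F)$. In the notation of [4], it is $\mathbb E_X[\mathcal C_{YY\mid x}]$.

The Gaussian characteristic function gives, for the Hermitian covariance,
$$
\operatorname{Cov}\big(e^{i\omega\cdot Y},e^{i\omega'\cdot Y}\mid X\big)=\big(1-e^{-\omega\cdot\omega'}\big)\,\mathbb E\big[e^{i(\omega-\omega')\cdot Y}\mid X\big]. \tag{3.1}
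$$
Write $K(\omega,\omega')$ for the expectation of (3.1). Then
$$
V(g,F)=\iint K(\omega,\omega')\,\tilde g(\omega)\overline{\tilde g(\omega')}\,\rho(d\omega)\rho(d\omega').
$$
The right side of (3.1) involves only one successor, but its prefactor is unbounded. We clip the prefactor, and define $\hat{\mathcal V}$ by replacing $K$ with
$$
\hat K(\omega,\omega'):=\Big(1-\min\big\{e^{-\omega\cdot\omega'},N^{1/4}\big\}\Big)\,\frac1N\sum_{j=1}^Ne^{i(\omega-\omega')\cdot y_j}.
$$

**Theorem 3.1.**

(i) *For every such kernel and all $D$, $N$, $\mathbb P_X$, and $F$,*
$$
\big(\mathbb E\,\|\hat{\mathcal V}-\mathcal V\|_{\mathrm{HS}}^2\big)^{1/2}\le\tfrac54N^{-1/4}.
$$

(ii) *Let $\mathbb P_X$ be atomless and let $\kappa$ be the Matérn-$5/2$ kernel with arbitrary fixed lengthscales. For all large $N$,*
$$
r_N\big(\kappa(0,\cdot)\big)\ge c\,N^{-1/4}(\ln N)^{-(D+6)},
$$
*where $c>0$ depends on $D$ and the lengthscales.*

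(iii) *There are absolute constants $c,N_0>0$ with the following property. For every $D$ and $N\ge N_0$, some kernel as above satisfies $r_N(\kappa(0,\cdot))\ge cN^{-1/4}$ for all atomless $\mathbb P_X$.*

*Proof of (i).* Put $t=e^{-\omega\cdot\omega'}$ and $T=N^{1/4}$. Since $|\omega-\omega'|^2\ge-4\,\omega\cdot\omega'$, the conditional expectation on the right of (3.1) has modulus
$$
e^{-|\omega-\omega'|^2/2}\le t^{-2}.
$$
The bias of $\hat K(\omega,\omega')$ is thus at most $(t-T)_+/t^2\le 1/(4T)$. Its standard deviation is at most $T/\sqrt N$. The root-mean-square error is therefore at most $\frac54N^{-1/4}$ at every pair of frequencies. The claim follows because the Hilbert–Schmidt norm is the $L^2(\rho\otimes\rho)$ norm of $\hat K-K$. ∎

Parts (ii) and (iii) are proved in Appendix B.

The Hilbert–Schmidt norm dominates the operator norm. Part (i) therefore covers all $g$ with $\|g\|_{\mathbb H}\le1$ at once, including eigenfunctions computed from the same data. Part (ii) applies to every estimator, including the fitted-law separation of [4]. By comparison, batches of two successors give the rate $N^{-1/2}$ for any bounded observable.

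**Remark 3.2.** The slow rate depends on the tails of $\rho$. For a Gaussian kernel with squared lengthscale $\ell^2>2$, we have $\iint e^{-2\omega\cdot\omega'}d\rho\,d\rho=(1-4\ell^{-4})^{-D/2}$. The unclipped estimator is then unbiased and converges at the rate $N^{-1/2}$, with a constant depending on $D$ and $\ell$.

### 3.2 Bounded Observables

Coherent sets are obtained by thresholding or clustering singular functions, and their indicators have no RKHS norm to appeal to. The next result uses only a bound on the values.

**Theorem 3.3.** *Let $|g|\le1$, $0<\delta<1$, and*
$$
N\ \ge\ (3/\delta)^4\exp\Big(82\,D^{1/3}\ln^{2/3}(3/\delta)\Big).
$$
*There is a bounded function $h$, depending only on $g$ and $\delta$, such that*
$$
\hat V=\frac1N\sum_{j=1}^N\big(|g(y_j)|^2-h(y_j)\big)
$$
*estimates $V(g,F)$ with root-mean-square error at most $\delta$, for all $F$ and $\mathbb P_X$.*

From one successor we can simulate two correlated successors with slightly inflated noise. The proof continues their covariance analytically to the point at which the correlation and the inflation both vanish. Only the change in the noise level incurs a cost that depends on the dimension. The function $h$ comes from a separation argument, and we make no claim about computing it efficiently.

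**Remark 3.4.** The bias bounds behind Theorems 3.1(i) and 3.3 hold for every value of $F(x_j)$. The centered summands are martingale differences whenever each noise vector is independent of the current state and the past. Both bounds therefore hold along a single trajectory, without mixing assumptions, if $\mathbb P_X$ in the target is replaced by the empirical law of the $x_j$.

### 3.3 A Set whose Coherence Is Hard to Estimate

In view of Theorem 3.1(i), one might expect that the dimension can be removed from Theorem 3.3. This is not possible, even at a fixed accuracy.

**Theorem 3.5.** *For every sufficiently large $D$ there is a Borel set $\mathbb B\subset\mathbb R^D$ such that*
$$
r_N(\mathbb 1_{\mathbb B})\ge\tfrac1{60}\qquad\text{for all }N\le\exp(D^{1/40})
$$
*and every atomless $\mathbb P_X$. Flow maps with values in $[-1,1]^D$ suffice. For a suitable finitely supported $\mathbb P_X$, the same bound holds over $1$-Lipschitz flow maps.*

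In the construction, each block of coordinates acts as an erasure channel for one edge of a random graph. The observable records the number of independent cycles among the erased edges, up to an offset fixed by the predecessor. At criticality this number is only logarithmic, and a few planted loops dominate its variance. A single successor, however, reveals the graph only after the erased edges have been contracted. The planted loops are then hidden among the many edges whose two ends lie in the same cluster.

Let $N^*(\delta,D)$ be the least $N$ such that $r_N(g)\le\delta$ for all $|g|\le1$ and all $\mathbb P_X$. Since $r_N$ is nonincreasing in $N$, Theorems 3.1(iii), 3.3, and 3.5 give the following.

**Corollary 3.6.** *For fixed $D$, we have $N^*(\delta,D)=\delta^{-4+o(1)}$ as $\delta\to0$. For fixed $0<\delta<1/60$ and all large $D$,*
$$
\exp(D^{1/40})\le N^*(\delta,D)\le\exp(C_\delta D^{1/3}).
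$$

**Remark 3.7.** The noise level must be known. Suppose it may be either $\sigma_0$ or $\sigma_1>\sigma_0$. Compare $F\equiv0$ at level $\sigma_1$ with a map at level $\sigma_0$ that takes independent $\mathcal N(0,(\sigma_1^2-\sigma_0^2)I_D)$ values on a fine partition, as in Lemma B.1. For atomless $\mathbb P_X$, the two data laws merge as the partition is refined. Yet $g(y)=e^{iy_1}$ has $V=1-e^{-\sigma^2}$ at level $\sigma$. No estimator is then uniformly consistent.

## 4 Conclusion

A Gaussian noise model of known variance separates spectral error from stochastic variance without batches and without learning the flow map. Over unrestricted flow maps, the worst-case price for kernel observables is the rate $N^{-1/4}$ in place of $N^{-1/2}$. For merely bounded observables, the price also includes a stretched exponential in the dimension. A bound on the RKHS norm thus changes the statistical difficulty of the problem.

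The main open question is the exponent in Corollary 3.6. We have not optimized the value $1/40$, and we do not know whether $1/3$ is sharp.

## Appendix A Interpolation for the Heat Semigroup

For $\operatorname{Re}z>0$, let $P_z$ be convolution with $\phi_z(x)=(2\pi z)^{-D/2}e^{-|x|^2/(2z)}$. These operators form a semigroup, the map $z\mapsto\phi_z\in L^1$ is holomorphic, and
$$
\|\phi_z\|_1=(|z|/\operatorname{Re}z)^{D/2}. \tag{A.1}
$$

We use the two-constants theorem for a radial slit [18]. Let $A$ be holomorphic in the unit disk, with $|A|\le K_0$ everywhere and $|A|\le K_1\le K_0$ on $[r,1)$, where $0<r<1$. Then
$$
|A(0)|\le K_0^{1-\vartheta}K_1^{\vartheta}\qquad\text{whenever}\quad 0<\vartheta\le\frac2\pi\arcsin\frac{1-r}{1+r}. \tag{A.2}
$$

### A.1 The Interpolation Inequality

**Proposition A.1.** *Let $|g|\le1$, $u\in L^1(\mathbb R^D)$, and $0<\eta\le1/4$. Then*
$$
\Big|\int u\,|P_1g|^2\Big|\le B\,\|u\|_1^{1-\vartheta}\,\|P_1u\|_1^{\vartheta}
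$$
*holds with* (a) $B=e^{D\eta^3}$ *and* $\vartheta=\eta/10$, *and also with* (b) $B=(2\eta)^{-D/2}$ *and* $\vartheta=\frac12-\eta$.

*Proof.* For $a,b\ge0$ and independent standard Gaussian vectors $Z,Z'$, put
$$
\Psi_{a,b}(m):=\mathbb E\Big[g\big(m+\sqrt a\,Z+\sqrt b\,Z'\big)\,\overline{g\big(m+\sqrt a\,Z-\sqrt b\,Z'\big)}\Big].
$$
Then $|\Psi_{a,b}|\le1$, $P_t\Psi_{a,b}=\Psi_{a+t,b}$ for $t>0$, and $\Psi_{1/2,1/2}=|P_1g|^2$. In particular,
$$
\Big|\int u\,\Psi_{a,b}\Big|=\Big|\int (P_1u)\,\Psi_{a-1,b}\Big|\le\|P_1u\|_1\qquad\text{if }a\ge1. \tag{A.3}
$$

(a) Let $\alpha_k(m)$ be the squared $L^2(\gamma)$ norm of the degree-$k$ Hermite component of $g(m+\sqrt{2/3}\,\cdot)$. Put $M_\zeta:=\sum_{k\ge0}\zeta^k\alpha_k$. Parseval's identity gives $|M_\zeta|\le1$ for complex $|\zeta|\le1$. For real $\zeta\in[-1,1]$, Mehler's formula gives
$$
M_\zeta=\Psi_{(1+\zeta)/3,\,(1-\zeta)/3}.
$$
On the closed unit disk define
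$$
z(\zeta):=\frac13+\frac{\eta^2}{1+\eta-\zeta}-\frac{\eta^2}{\frac32+\eta},\qquad G(\zeta):=\int u\,P_{z(\zeta)}M_\zeta .
$$
We have $\operatorname{Re}z\ge\frac13-\frac23\eta^2>\frac14$. By dominated convergence, $G$ is holomorphic in the disk and continuous on its closure. We record three properties.

First, $z(-\frac12)=\frac13$ and $M_{-1/2}=\Psi_{1/6,1/2}$. Hence $G(-\frac12)=\int u\,|P_1g|^2$.

Second, let $\zeta\in[1-\eta,1]$. Then $z$ is real and $z\ge\frac13+\frac\eta2-\frac23\eta^2\ge\frac{1+\eta}3$. Thus $z+\frac{1+\zeta}3\ge1$, and (A.3) gives $|G(\zeta)|\le\|P_1u\|_1$.

Third, let $|\zeta|=1$ and put $S(\zeta):=\frac{1+\eta+\zeta}{1+\eta-\zeta}$. Then $\operatorname{Re}S=(2\eta+\eta^2)/|1+\eta-\zeta|^2$, and (A.1) yields
$$
\ln\|\phi_z\|_1\le\frac D4\Big(\frac{\operatorname{Im}z}{\operatorname{Re}z}\Big)^2\le\frac{4D\eta^4}{|1+\eta-\zeta|^2}\le2D\eta^3\operatorname{Re}S(\zeta).
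$$

Now set $A:=G\,e^{-2D\eta^3S}$. The third property and the maximum principle give $|A|\le\|u\|_1$ on the disk. The second gives $|A|\le\|P_1u\|_1$ on $[1-\eta,1)$.

The disk automorphism $\zeta\mapsto(2\zeta+1)/(2+\zeta)$ sends $-\frac12$ to $0$. It sends the slit to $[r,1)$, where
$$
\frac{1-r}{1+r}=\frac{\eta}{3(2-\eta)}\ge\frac\eta6 .
$$
Since $3\pi<10$, (A.2) applies with $\vartheta=\eta/10$. Finally, $S(-\frac12)\le\frac12$, so $|G(-\frac12)|\le e^{D\eta^3}|A(-\frac12)|$.

(b) On the strip $\eta\le\operatorname{Re}z\le1+\eta$, put $A(z):=z^{-D/2}\int u\,P_z\Psi_{0,1/2}$. By (A.1), $|A|\le\eta^{-D/2}\|u\|_1$ throughout the strip. On its right edge, $P_z=P_1P_{z-1}$ and $|z-1|\le|z|$, so $|A|\le\eta^{-D/2}\|P_1u\|_1$. The three-lines theorem at $z=\frac12$ gives the claim. ∎

### A.2 Proof of Theorem 3.3

Let $(B,\vartheta)$ be either pair from Proposition A.1. Put $\beta=\delta/3$ and $H=\beta(B/\beta)^{1/\vartheta}$, so that $B=\beta^{1-\vartheta}H^\vartheta$. For every real $u\in L^1$,
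$$
\int u\,|P_1g|^2\le(\beta\|u\|_1)^{1-\vartheta}(H\|P_1u\|_1)^\vartheta\le\beta\|u\|_1+H\|P_1u\|_1 .
$$
The right side is the support function of the set
$$
\{P_1h+e:\ \|h\|_\infty\le H,\ \|e\|_\infty\le\beta\},
$$
which is convex and weak-$*$ compact in real $L^\infty$. By the Hahn–Banach theorem, this set contains $|P_1g|^2$. We thus obtain $h$ with $|h|\le H$ and $\big|P_1h-|P_1g|^2\big|\le\beta$. The second inequality holds at every point, by continuity.

The estimator $\hat V$ has bias at most $\beta$ and standard deviation at most $(1+H)/\sqrt N$. Its error is therefore at most $3\beta=\delta$ once
$$
\ln N\ge\frac2\vartheta(\ln B+L),\qquad L:=\ln(3/\delta).
$$

If $L\le D$, use (a) with $\eta=\frac14(L/D)^{1/3}$. The right side equals $20D\eta^2+20L/\eta$, which is at most $82D^{1/3}L^{2/3}$.

If $L>D$, use (b) with $\eta=\frac14(D/L)^{1/3}$. Since $(1-2\eta)^{-1}\le1+4\eta\le2$, the right side is at most
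$$
4L+16\eta L+4D\ln\big(2(L/D)^{1/3}\big)\le4L+8D^{1/3}L^{2/3}.
$$
In both cases the assumed sample size suffices. ∎

## Appendix B From Gaussian Mixtures to Flow Maps

### B.1 The Reduction

**Lemma B.1.** *Let $|g|\le1$. Let $\nu_0,\nu_1$ be probability measures such that the $N$-fold products of $\nu_0*\gamma$ and $\nu_1*\gamma$ are within total variation $1/2$. Put $\Delta=|\int v_g\,d(\nu_0-\nu_1)|$. If the state space splits into $Q$ cells of $\mathbb P_X$-probability $1/Q$, then*
$$
r_N(g)\ge\Delta/4-N^2/Q-Q^{-1/2}.
$$
*Maps with values in the supports of $\nu_0$ and $\nu_1$ suffice. For atomless $\mathbb P_X$, we have $r_N(g)\ge\Delta/4$.*

*Proof.* Since $0\le v_g\le1$, we may assume $\hat V\in[0,1]$. Under prior $i\in\{0,1\}$, let $F$ be constant on each cell, with independent values drawn from $\nu_i$.

Then $V(g,F)$ is an average of $Q$ independent variables with mean $V_i=\int v_g\,d\nu_i$. Hence $\mathbb E|V(g,F)-V_i|\le Q^{-1/2}$.

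The $x_j$ lie in distinct cells except with probability $N^2/Q$. The data law is thus within $N^2/Q$ of $(\mathbb P_X\otimes(\nu_i*\gamma))^{\otimes N}$. These two product laws overlap in mass at least $1/2$, so under them
$$
\mathbb E_0|\hat V-V_0|+\mathbb E_1|\hat V-V_1|\ge\Delta/2.
$$
Combining the three bounds proves the first claim. For atomless $\mathbb P_X$, let $Q\to\infty$. ∎

### B.2 Proof of Theorem 3.1(ii) and (iii)

Let $g=\kappa(0,\cdot)$, $f=P_1g$, and $\Omega^2=4+\frac14\ln N$. Let $\nu_0$ be the law of $te_1$ with $t\sim\mathcal N(0,\Omega^2)$, and define
$$
\frac{d\nu_1}{d\nu_0}=\frac{1+\cos2\Omega t}{1+c_0},\qquad c_0=e^{-2\Omega^4}\le e^{-8}N^{-1/2}.
$$

*The mixtures are close.* Under $\nu_0$, the law of $t$ given $Y$ is Gaussian with variance $\Omega^2/(\Omega^2+1)$. Hence $|\mathbb E[\cos2\Omega t\mid Y]|\le e^{2-2\Omega^2}$. The likelihood ratio of the two mixtures therefore differs from one by at most $\varepsilon:=9e^{-8}N^{-1/2}$. Their $N$-fold products have $\chi^2$-divergence at most $(1+\varepsilon^2)^N-1<1$, and hence total variation at most $1/2$.

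*The variances differ.* We have $f(m)=\int e^{i\omega\cdot m-|\omega|^2/2}\rho(d\omega)$, so
$$
I:=\int f^2\cos(2\Omega t)\,d\nu_0=\iint e^{-(|\omega|^2+|\omega'|^2)/2}\,e^{-\Omega^2(\omega_1+\omega_1'-2\Omega)^2/2}\,\rho(d\omega)\rho(d\omega').
$$
The integrand is positive. Restrict both frequencies to
$$
\Sigma=\{\omega:\ |\omega_1-\Omega|\le1/\Omega,\ \ |(\omega_2,\dots,\omega_D)|\le1\}.
$$
There the first factor is at least $e^{-\Omega^2-4}$ and the second is at least $e^{-2}$. Thus $I\ge e^{-10}N^{-1/4}\rho(\Sigma)^2$.

Moreover, $\int f^2d(\nu_1-\nu_0)\ge I/2-c_0$, while the two integrals of $P_1|g|^2$ differ by at most $\varepsilon$. Consequently,
$$
\Delta\ge\tfrac12e^{-10}N^{-1/4}\rho(\Sigma)^2-N^{-1/2}.
$$

The Matérn-$5/2$ spectral density is at least $c|\omega|^{-D-5}$ for $|\omega|\ge1$. Hence $\rho(\Sigma)\ge c'\Omega^{-D-6}$, and Lemma B.1 gives (ii). The kernel $\cos(\Omega(y_1-y_1'))$ has $\rho(\Sigma)=\frac12$, which gives (iii). ∎

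## Appendix C The High-Dimensional Construction

We first build an erasure channel from Gaussian noise and prove an estimate for near-critical random graphs. We then combine the two to prove Theorem 3.5. All unnamed constants in this appendix are absolute.

### C.1 Erasures from Gaussian Noise

**Lemma C.1.** *There is a constant $C_0$ with the following property. Let $b\ge3$, $R\ge4$, and $d\ge C_0(bR)^2$ be integers. Then there exist*

- *laws $\pi_s$ on $\{\pm1\}^d$, indexed by $s\in\mathbb F_2^b$,*
- *sets $A_m\subset\mathbb R^d$ with $\mathbb P[m+Z\in A_m]=\frac12$ for every $m\in\{\pm1\}^d$, where $Z\sim\gamma$,*
- *a decoder $\mathbb R^d\to\mathbb F_2^b\cup\{\perp\}$ and a number $q\in[\frac12-\frac1R,\frac12]$,*

*such that the following hold for every $s$, with $m\sim\pi_s$ and $Y=m+Z$.*

(i) *Except with probability $e^{-b}$, the decoder returns $s$ if $Y\in A_m$ and $\perp$ otherwise.*

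(ii) *The law of $Y$ is within total variation $e^{-b}$ of a mixture $q\,Q_\perp+(1-q)\,Q_s$, in which the law $Q_\perp$ does not depend on $s$.*

*Proof.* Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. Let $\bar p$ be the density of $m+Z$ for uniform $m\in\{\pm1\}^d$, and put
$$
\iota(m,y):=\ln\frac{\phi(y-m)}{\bar p(y)}=\sum_{l=1}^d\ln\frac2{1+e^{-2m_ly_l}} .
$$
The variable $\iota(m,m+Z)$ has the same law for every $m$. It is a sum of $d$ independent copies of a fixed continuous variable with positive mean and finite third moment.

Let $\tau$ be its median, and let $q$ be the probability that it is at most $\tau-8b$. For large $C_0$, we have $\tau\ge4b$, and the Berry–Esseen theorem gives $q\ge\frac12-\frac1R$. Set $A_m=\{y:\iota(m,y)>\tau\}$.

Draw independent uniform codewords $m_{s,i}$ for $s\in\mathbb F_2^b$ and $i\le M:=\lceil e^{\tau-4b}\rceil$. Let $\pi_s$ select $m_{s,i}$ with $i$ uniform. The decoder returns $s$ if $(s,i)$ is the only index with $y\in A_{m_{s,i}}$, and returns $\perp$ if there is no such unique index.

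For uniform $m'$ and fixed $y$, we have $\mathbb E\,e^{\iota(m',y)}=1$. Hence $\mathbb P[y\in A_{m'}]\le e^{-\tau}$. Property (i) can fail only if an index other than the transmitted one passes the test. Averaged over codebooks, its failure probability $\varepsilon_s$ is at most
$$
2^bMe^{-\tau}\le2^{b+1}e^{-4b}.
$$

The density of $Y$ dominates the function
$$
p_s(y):=\bar p(y)\,\frac1M\sum_{i=1}^Me^{\iota(m_{s,i},y)}\,\mathbb 1[\iota(m_{s,i},y)\le\tau-8b],
$$
which has mass exactly $q$. Its codebook average $p_\perp$ does not depend on $s$. Each summand has variance at most $e^{\tau-8b}$, so
$$
\mathbb E\|p_s-p_\perp\|_1\le(e^{\tau-8b}/M)^{1/2}\le e^{-2b}.
$$

Some codebook therefore satisfies
$$
\sum_s\big(\varepsilon_s+\|p_s-p_\perp\|_1\big)\le2^{2b+1}e^{-4b}+2^be^{-2b}\le e^{-b}.
$$
This proves (i). Replacing $p_s$ by $p_\perp$ in the density of $Y$ proves (ii). ∎

### C.2 Clusters near Criticality

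A *random edge* on $[n]$ has two independent uniform endpoints.

**Lemma C.2.** *There are constants $c_1,R_0>0$ with the following property. Let $k\ge1$ and $R\ge R_0$ be integers, let $n=kR^3$, and let $q\in[\frac12-\frac1R,\frac12]$. Place $\operatorname{Bin}(2n,q/2)$ independent random edges on $[n]$. With probability at least $1-3e^{-c_1k}$, the connected components $C$ satisfy*
$$
\sum_C|C|^2\ge c_1nR.
$$

*Proof.* Compare the number of edges with a Poisson variable of mean $n/2-3n/R$. Except with probability $2e^{-cn/R^2}$, the first is at least $n/2-2n/R$ and the second is at most this value. The sum $\sum_C|C|^2$ is monotone under adding edges. It thus suffices to treat the Erdős–Rényi graph with edge probability
$$
p=1-e^{-(1-6/R)/n}\in\big[(1-7/R)/n,\ 1/n\big].
$$

Explore this graph for $T=2kR^2=2n/R$ steps, starting with all vertices fresh. At step $t$, choose an active vertex, first activating a fresh one if none is active. Activate its fresh neighbors and retire it. Let $a_t$ be the number of active vertices after the step.

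If $a_t$ ever reaches $T$, then some component has $|C|^2\ge T^2\ge nR$, and we are done. Until then, at least $n-2T$ vertices are fresh at every step. Counting neighbors among exactly $n-2T$ of them gives
$$
a_t\ge a_{t-1}+\xi_t-1,
$$
where the $\xi_t\sim\operatorname{Bin}(n-2T,p)$ are independent. If $a_t$ reaches $T$, extend the sequence $\xi_t$ by independent draws. The mean of $\xi_t$ lies in $[1-11/R,1]$. Its variance lies in $[\frac12,1]$ for large $R$, and its third moment is bounded.

Split the steps into $k$ windows of length $2R^2$. Call a window *good* if the partial sums of $\xi_t-1$ from its start are positive at all times $R^2,\dots,2R^2$.

By the Berry–Esseen theorem, the sum at time $R^2$ exceeds $14R$ with probability at least some $c>0$, once $R_0$ is large. The drift over the second half of the window is at least $-11R$. By Kolmogorov's inequality, the centered sums over that half stay above $-2R$ with probability at least $3/4$. Windows are therefore good independently, each with probability at least $3c/4$. By the Chernoff bound, at least $ck/2$ are good, except with probability $e^{-c'k}$.

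In a good window, $a_t>0$ from the midpoint onward. The $R^2$ vertices retired in its second half thus lie in one component. Writing $C(v)$ for the component of $v$, we obtain
$$
\sum_C|C|^2=\sum_v|C(v)|\ge\tfrac c2kR^4=\tfrac c2nR. \qquad ∎
$$

### C.3 Proof of Theorem 3.5

Set
$$
k=\lfloor D^{1/37}\rfloor,\quad R=\lceil k^3\ln^5k\rceil,\quad n=kR^3,\quad J=2n,\quad b=2J,\quad d=\lceil C_0(bR)^2\rceil .
$$
Then $Jd=O(k^{36}\ln^{55}k)$, so $Jd<D$ for large $D$. We work in $\mathbb R^{Jd}$ until the last step, and use the code of Lemma C.1.

**Step 1: the mixing laws.** For $w\in[0,n]$, fill $J$ slots independently. Each slot holds

- a random edge on $[n]$, with probability $\frac12$,
- a *planted loop*, with probability $w/J$,
- nothing, with probability $\frac12-w/J$.

If slot $j$ holds an edge, let $\partial_j\in\mathbb F_2^n$ be the sum of the unit vectors of its endpoints. Otherwise let $\partial_j=0$. The cycle space is
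$$
\mathcal Z=\Big\{x\in\mathbb F_2^J:\ \sum_jx_j\partial_j=0,\ \ x_j=0\text{ for every empty slot }j\Big\}.
$$
Form a $b\times J$ matrix whose rows are independent uniform elements of $\mathcal Z$. Call its columns $s_1,\dots,s_J$, and draw $m_j\sim\pi_{s_j}$ independently. Let $\nu^w$ be the law of $m=(m_1,\dots,m_J)\in\{\pm1\}^{Jd}$.

**Step 2: the observable.** Decode each of the $J$ blocks of $y$. Let $\operatorname{rk}(y)$ be the rank over $\mathbb F_2$ of the returned vectors, ignoring the symbols $\perp$. Define
$$
g(y)=e^{i\theta\operatorname{rk}(y)},\qquad\theta=\frac1{20\ln n},\qquad\varphi(w)=\int|P_1g|^2\,d\nu^w .
$$
We claim that, for large $D$,
$$
\varphi(0)-\varphi(w_1)\ge0.8,\qquad w_1:=3/\sin^2(\theta/2)=O(\ln^2k). \tag{C.1}
$$

Let $Y_j$ be the $j$th block of $m+Z$, and let $E=\{j:Y_j\notin A_{m_j}\}$. Given all the choices in Step 1, $E$ is a uniform random subset of $[J]$. Let $\operatorname{cyc}(E)$ be the dimension of the subspace of $\mathcal Z$ supported on $E$.

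The rows fail to span $\mathcal Z$ with probability at most $2^{J-b}$. By Lemma C.1(i) and the rank–nullity theorem,
$$
\operatorname{rk}(Y)=\dim\mathcal Z-\operatorname{cyc}(E)
$$
except with probability $Je^{-b}+2^{J-b}=o(1)$. The slots determine $\dim\mathcal Z$. Hence, uniformly in $w$,
$$
\varphi(w)=\mathbb E\,\Big|\mathbb E\big[e^{-i\theta\operatorname{cyc}(E)}\mid\text{slots}\big]\Big|^2+o(1).
$$

For $w=0$, $\operatorname{cyc}(E)$ is at most the number of cycles formed by the edges in $E$, counting loops and double edges. Each slot holds such an edge with probability $\frac14$. The expected number of cycles of length $l$ is therefore at most
$$
\frac{n^l}{2l}\Big(\frac J4\cdot\frac2{n^2}\Big)^l=\frac1{2l}.
$$
Summing over $l\le n$ gives $\mathbb E\operatorname{cyc}(E)\le\ln n$. Since $|z|^2\ge1-2|1-z|$ for complex $z$, we obtain
$$
\varphi(0)\ge1-2\theta\ln n-o(1)=0.9-o(1).
$$

For general $w$, each planted loop adds an independent fair bit to $\operatorname{cyc}(E)$. It thus multiplies the squared modulus by $\cos^2(\theta/2)$. Hence
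$$
\varphi(w_1)\le\big(1-\tfrac{w_1}J\sin^2(\theta/2)\big)^J+o(1)\le e^{-3}+o(1),
$$
which proves (C.1).

**Step 3: matching moments.** Put $W=10k^2w_1$. For large $D$ we have $W\le n$, and $W^2/(Rk)=O(1/\ln k)$.

The function $\varphi$ is continuous with values in $[0,1]$. Let $\Pi$ be its best uniform approximation on $[0,W]$ by a polynomial of degree at most $k$, with error $\mathcal E\le\frac12$. Then $|\Pi-\frac12|\le1$, and Markov's polynomial inequality gives $|\Pi'|\le2k^2/W$. Thus $|\Pi(0)-\Pi(w_1)|\le0.2$, and (C.1) forces $\mathcal E\ge0.3$.

By the Hahn–Banach theorem, some signed measure of norm one on $[0,W]$ annihilates all polynomials of degree at most $k$ and integrates $\varphi$ to $\mathcal E$. Doubling its positive and negative parts gives probability measures $\mu_0,\mu_1$ whose moments agree up to order $k$. The laws $\nu_i=\int\nu^w\mu_i(dw)$ satisfy
$$
\int|P_1g|^2\,d(\nu_0-\nu_1)\ge0.6. \tag{C.2}
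$$

**Step 4: the mixtures are close.** We claim that, for large $D$,
$$
\operatorname{TV}(\nu_0*\gamma,\ \nu_1*\gamma)\le e^{-ck}. \tag{C.3}
$$

In this step, let $E$ contain each slot independently with probability $q$, independently of Step 1. By Lemma C.1(ii), a sample from $\nu^w*\gamma$ can be simulated from $E$ and the columns $(s_j)_{j\notin E}$, up to total variation $Je^{-b}$. The simulation does not use $w$.

Let $\mathcal P$ be the partition of $[n]$ into the components formed by the edges in $E$. Assign a type $t_j$ to each slot $j\notin E$:

- An empty slot has type *empty*.
- A planted loop, or an edge with both ends in one block of $\mathcal P$, has type *internal*.
- Any other edge has its pair of endpoints as its type.

The span of $\{\partial_j:j\in E\}$ consists of the vectors with even sum on every block of $\mathcal P$. The projection of $\mathcal Z$ to the coordinates outside $E$ consists of those $x$ that vanish on empty slots and for which $\sum_{j\notin E}x_j\partial_j$ lies in this span. For an internal slot, $\partial_j$ itself lies in the span.

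This projection is therefore determined by the *record* $(E,\mathcal P,(t_j)_{j\notin E})$. The rows of the matrix $(s_j)_{j\notin E}$ are independent uniform elements of the projection. It thus suffices to compare the laws of the record under $\mu_0$ and $\mu_1$.

The law of $(E,\mathcal P)$ does not depend on $w$. Condition on this pair, and put $\chi=n^{-2}\sum_{C\in\mathcal P}|C|^2$. The types are then independent and identically distributed, with
$$
\mathbb P[\text{internal}]=\frac\chi2+\frac wJ,\qquad\mathbb P[\text{empty}]=\frac12-\frac wJ .
$$
The other probabilities do not depend on $w$. The likelihood ratio against $w=0$ is therefore
$$
L_w=\prod_{j\notin E}\big(1+w\psi(t_j)\big),
$$
where $\psi$ equals $2/(J\chi)$ on internal slots, $-2/J$ on empty slots, and $0$ otherwise. Under $w=0$,
$$
\mathbb E\psi=0,\qquad J\,\mathbb E\psi^2=\frac2{J\chi}+\frac2J\le\frac2{n\chi}.
$$

By Lemma C.2, $n\chi\ge c_1R$ except with probability $3e^{-c_1k}$. On this event, expand $L_w$ into orthogonal products of the $\psi(t_j)$. The terms of order at most $k$ cancel between $\mu_0$ and $\mu_1$. Hence, under $w=0$,
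$$
\mathbb E\Big(\int L_w\,d(\mu_0-\mu_1)\Big)^2\le\sum_{l>k}\binom Jl(\mathbb E\psi^2)^lW^{2l}\le\sum_{l>k}\Big(\frac{2eW^2}{c_1Rk}\Big)^l\le e^{-2k}
$$
for large $D$. By the Cauchy–Schwarz inequality, the distance in (C.3) is at most $e^{-k}+3e^{-c_1k}+2Je^{-b}$. This proves (C.3).

**Step 5: passing to a set.** By (C.2), one function $g_1\in\{\operatorname{Re}g,\operatorname{Im}g\}$ satisfies $\int(P_1g_1)^2d(\nu_0-\nu_1)\ge0.3$. Pad $m$ with zeros to dimension $D$, which does not affect (C.3). Let $y$ denote the first $Jd$ coordinates and $t$ the next one. With $\Phi$ the standard normal distribution function, define
$$
\mathbb B=\big\{\Phi(t)\le\tfrac12(1+g_1(y))\big\}\subset\mathbb R^D .
$$
On the supports of $\nu_0$ and $\nu_1$,
$$
P_1\mathbb 1_{\mathbb B}=\tfrac12(1+P_1g_1),\qquad v_{\mathbb 1_{\mathbb B}}=\tfrac14\big(1-(P_1g_1)^2\big).
$$
Hence $\Delta\ge0.075$ in Lemma B.1. For $N\le\exp(D^{1/40})$ and large $D$, (C.3) bounds the distance between the $N$-fold products by $Ne^{-ck}\le\frac12$. For atomless $\mathbb P_X$, the lemma gives
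$$
r_N(\mathbb 1_{\mathbb B})\ge0.01875>\tfrac1{60},
$$
using only maps with values in $[-1,1]^D$.

For the last assertion, the Gilbert–Varshamov bound provides $Q\ge e^{D/8}$ points of $\{\pm2\}^D$ at pairwise Hamming distance at least $D/4$. Let $\mathbb P_X$ be uniform on these points. Their Euclidean distances are at least $2\sqrt D$, which is the diameter of $[-1,1]^D$. Every map from them into this cube is thus $1$-Lipschitz, and Kirszbraun's theorem extends it to a $1$-Lipschitz map on $\mathbb R^D$. The correction $N^2/Q+Q^{-1/2}$ in Lemma B.1 tends to zero as $D\to\infty$, so the bound $1/60$ persists. ∎
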